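# Speckles and Exponential Accuracy in the Quotient Regularization Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, the $L_1/L_2$ quotient of the image gradient needs far fewer radial Fourier lines than total variation (TV). We prove that this advantage is exponential, and that it is lost at the global minimum. On fine grids, a global minimizer of the quotient model is a TV reconstruction plus a single pixel of enormous amplitude. For the Shepp–Logan phantom and $L$ random lines, its error is at least $L^{-C}$. We then show that such speckles are the only obstruction. Any image that is as good as the ground truth in the objective, and whose pixel differences stay below twice the mean jump, has error at most $L\nu^{2/3}$ at noise level $\nu$, down to $\nu=\exp(-L^c)$. The edges may be curved and may have corners, crossings and junctions.

## 1 Introduction

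The subject of this paper is the quotient regularization model of Wang, Aujol, Gilboa and Lou [10] in its imaging form,
$$
\min_u\ G(u):=R(u)+\frac\lambda2\|Au-f\|_2^2,\qquad R(u)=\frac{\|\nabla u\|_1}{\|\nabla u\|_2}. \tag{1}
$$
An image is a function on $\mathcal D=[-1,1]^2$ that is constant on $N\times N$ pixels of side $h=2/N$. The operator $\nabla$ collects the horizontal and vertical periodic differences, and $R=0$ on constants. The measurements are Fourier samples on $L$ radial lines, up to the Nyquist frequency:
$$
(Au)_{l,j}=\hat u(j\theta_l/4),\qquad 1\le l\le L,\quad |j|\le N,\qquad \hat u(\xi)=\int_{\mathcal D}u(z)e^{-2\pi i\xi\cdot z}dz .
$$
The unit vectors $\theta_l$, identified with angles in $[0,\pi)$, are independent and uniform. The samples on a line are Fourier coefficients of the projection $P_\theta u(s)=\int_{\theta\cdot z=s}u$. The setting therefore covers both radial MRI and sparse-angle CT.

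The ground truth is a *phantom*: a function $U$ on $\mathcal D$ that is locally constant off a finite union $\Gamma$ of compact $C^2$ arcs $\Gamma_k$ in the open unit disc, with a jump $a_k\ne0$ across $\Gamma_k$. Arcs meet only at endpoints and form no cusps. An arc that is not a segment has nonzero curvature wherever its tangent is horizontal or vertical. We write $U_N$ for $U$ sampled at the pixel centers, taking the largest adjacent value on $\Gamma$. The *mean jump* is
$$
\bar a=\frac{S_0}{T_0},\qquad T_0=\sum_k|a_k|\int_{\Gamma_k}(|dx|+|dy|),\qquad S_0=\sum_ka_k^2\int_{\Gamma_k}(|dx|+|dy|).
$$

**Example 1** *(Shepp–Logan).* The high-contrast Shepp–Logan image consists of ten ellipses, some of which cross. It is a phantom with $\max|a_k|=1$ and $\bar a\approx0.845$.

**Example 2** *(binary images).* The indicator of a polygon in the disc is a phantom with $\max|a_k|=\bar a=1$.

Radial sampling of the Shepp–Logan phantom is the opening experiment of Candès, Romberg and Tao [3]. Nonconvex gradient penalties need markedly fewer lines than TV in this experiment [8, 13]. The model (1) was developed in [11, 12], with a box constraint. In [10], where there is no constraint, it lowers the error at seven lines from 46% to 3.7%. That paper also observes speckle artifacts that persist under a change of solver.

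To our knowledge, none of these observations has been explained. The recovery theory for $L_1/L_2$ [8, 14] relies on null space conditions for sparse vectors. Dossal, Duval and Poon [5] treat radial sampling of point masses. The closest result for images is by Alberti, Felisi, Santacesaria and Trapasso [1]. They need a number of random angles proportional to the wavelet sparsity, up to logarithms, which for cartoon images is a power of the inverse accuracy.

We make three contributions.

1. We identify the global minimizers of (1) on fine grids. They consist of a TV solution and one speckle.
2. We prove that (1) with a cap on pixel differences needs only polylogarithmically many lines in the inverse accuracy.
3. We prove that TV, and hence the uncapped model, needs polynomially many.

Section 2 proves the first result and states the other two. Section 3 analyzes the capped model, Section 4 proves the lower bound, and Section 5 concludes.

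## 2 Proposed model

Let $\mathrm{TV}_p(w)=\int|Dw|_p$ be the periodic total variation, anisotropic for $p=1$ and isotropic for $p=2$. For images, $\mathrm{TV}_1(u)=h\|\nabla u\|_1$. Consider the TV problem
$$
T_*=\min\{\mathrm{TV}_1(w):\ P_{\theta_l}w=P_{\theta_l}U\ \text{ for all } l\}. \tag{2}
$$
Almost surely $T_*>0$.

**Theorem 1.** *Fix the directions, with $T_*>0$, and let $f=AU$. Let $N\to\infty$, with $\lambda\to\infty$ and $\lambda=o(N)$. For large $N$, (1) has global minimizers. Each has the form $u=w+M1_p$, where $p$ is one pixel, $|M|\asymp(N^4/\lambda)^{1/3}$, and $w$ is bounded in $BV$. The minimizers are precompact in $L^1$, and every limit solves (2).*

*Proof.* We first describe the images with small quotient. Let $u$ be nonconstant, and let $n(t)$ count the boundary edges of $\{u>t\}$. A nontrivial level set has $n=4$ if it is a pixel or the complement of one, and $n\ge6$ otherwise. The levels with $n=4$ form at most one upward and one downward spike, of heights $M_\pm\geq 0$. The coarea formula gives
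$$
\|\nabla u\|_1=4(M_++M_-)+\int_{n\ge6}n,\qquad
\|\nabla u\|_2\le\sqrt{4(M_++M_-)^2-6M_+M_-}+\int_{n\ge6}\frac n{\sqrt6}.
$$
Hence $R\ge2$. Moreover, $R(u)\to2$ forces $u=w+M1_p$ with $\|\nabla w\|_1=o(|M|)$.

Adjust $M$ so that $w(p)$ is the mean of its four neighbors. Put $m=h|M|$, and let $T'$ be $h$ times the sum of $|\nabla w|$ over edges not touching $p$. Then $\mathrm{TV}_1(w)\lesssim T'$, and
$$
R(u)=\frac{4|M|+T'/h}{(4M^2+\|\nabla w\|_2^2)^{1/2}}=2+(1+o(1))\frac{T'}{2m}.
$$
The entries of $A1_p$ have modulus $\asymp h^2$, independent of $p$. Thus $\|MA1_p\|_2^2=bhm^2$ with $b\asymp1$. Set
$$
\Phi(T,m)=\frac T{2m}+\frac{\lambda bhm^2}2 .
$$
The function $\Phi(T_*,\cdot)$ is minimal at some $m_*\asymp(\lambda h)^{-1/3}\to\infty$, with value $\Phi_*\asymp1/m_*$.

Average a solution of (2) over the pixels. This does not increase $\mathrm{TV}_1$. It changes each projection by $O(1)$ in $L^\infty$ and $O(h)$ in $L^1$, so it changes the data by $O(\sqrt h)$. Adding a spike of height $m_*/h$ shows that $\inf G\le2+(1+o(1))\Phi_*$.

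Now take any sequence of images satisfying this bound. Constants are excluded, since they have $G\gtrsim\lambda$. So $R(u)\to2$ and $\|Au-f\|_2\lesssim m_*\sqrt h\to0$. The sample $j=0$ controls the mean, so $g=w-U$ satisfies $\|g\|_{BV}=O(1)+o(m)$.

We have $|\hat g(\xi)|\lesssim\|g\|_{BV}/|\xi|$. Keeping only the samples $|j|>\eta N$, with $\eta\to0$ slowly, we obtain
$$
\|Au-f\|_2\ge\sqrt{bh}\,\big(m-o(m+m_*)\big).
$$
Thus $m\lesssim m_*$, and then $T'\lesssim1$. The sublevel sets are therefore bounded, and minimizers exist.

The spike tends to zero in $L^1$ and in the data, so every limit of $w$ is feasible for (2). Its variation is at most $\liminf T'$, because the gradient of a planar $BV$ function has no atoms. Finally, $\Phi(T',m)\le(1+o(1))\Phi_*$ forces $T'\to T_*$ and $m/m_*\to1$. ∎

### 2.1 The capped quotient model

We exclude speckles by minimizing (1) over the convex set
$$
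\Omega_\Lambda=\{u:\|\nabla u\|_\infty\le\Lambda\}.
$$
In Algorithm 2 of [10], this amounts to clipping the output of the shrinkage step at $\pm\Lambda$.

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $U$ be a phantom, let $\max|a_k|\le\Lambda<2\bar a$, and let $L\ge L_0(U,\Lambda)$. With probability at least $1-\exp(-L^{1/4})$, the following holds for all $N,\nu,f$ such that*
$$
\max\{\sqrt{L/N},\ e^{-L^c}\}\le\nu\le1,\qquad\|f-AU_N\|_2\le\nu .
$$
*If $\lambda=h^{-1/2}\nu^{-4/3}$, then every $u\in\Omega_\Lambda$ with $G(u)\le G(U_N)$ satisfies*
$$
\|u-U\|_{L^1}\le L\nu^{2/3}.
$$
*In particular, this holds for every minimizer of $G$ over $\Omega_\Lambda$.*

**Remark.** Noise of bounded variance on each unitarily normalized Fourier sample has $\nu\asymp\sqrt{L/N}$. A power of $\log N$ lines then gives error $N^{-1/3+o(1)}$.

The level $2\bar a$ is exactly where speckles start to pay. Adding $tN/8$ isolated spikes of height $\Lambda$ to $U_N$ turns $hR^2$ into $(T_0+t\Lambda)^2/(S_0+t\Lambda^2)+O(h)$. The derivative of this fraction at $t=0$ is negative precisely when $\Lambda>2\bar a$.

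### 2.2 Comparison with total variation

**Theorem 3.** *Suppose that $\Gamma$ contains an ellipse $\Gamma_0$, disjoint from the other edges, which encloses a point $z_0$ of the following kind.*

- *For $p=1$: near $z_0$, $\Gamma$ is one $C^2$ curve, with horizontal tangent and nonzero curvature at $z_0$.*
- *For $p=2$: near $z_0$, $\Gamma$ is two $C^2$ curves crossing transversally.*

*For large $L$, with probability $1-O(1/L)$, there is a function $U'$ with the same $L$ projections as $U$ such that*
$$
\mathrm{TV}_p(w)\le\mathrm{TV}_p(U')\quad\Longrightarrow\quad\|w-U\|_{L^1}\ge L^{-C},
$$
*where $C$ is absolute.*

So even with exact data, TV regularization has error at least $L^{-C}$ for every choice of its parameter. The Shepp–Logan phantom satisfies both hypotheses, and the three theorems combine as follows.

**Corollary 1.** *Let $U$ be the Shepp–Logan phantom, $f=AU$, $\nu=e^{-L^c}$ and $\lambda=h^{-1/2}\nu^{-4/3}$. With probability $1-O(1/L)$, for all large $N$, the global minimizers of (1) have $L^1$ error at least $L^{-C}/2$. The minimizers over $\Omega_{3/2}$ have error at most $L\exp(-\frac23L^c)$.*

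## 3 Mathematical analysis

This section proves Theorem 2. We measure the error by a length $W$, roughly the displacement of the edges. The quotient forces the edges to be sharp outside a few small balls. Near sharp edges, the measured directions control most of the missing ones. This improves $W$ to $W/2$ unless $W$ is already at the noise level.

Three ingredients have familiar sources. We linearize the quotient in the spirit of Dinkelbach [4]. We use concentration of a random Gram operator on a fixed support, as in [2, 3]. The iteration in Lemma 6 resembles the golfing scheme of Gross [6].

### 3.1 Preliminaries

Put $\ell=L^c$, $\delta=\nu^{2/3}$, $v=u-U$ (extended by zero) and $\varepsilon=\|Av\|_2$. Implied constants may depend on $U$ and $\Lambda$. All exponents of $\ell$ are absolute, and $c$ is so small that each power of $\ell$ below is at most $L^{1/100}$. A term is *negligible* if it is $O(e^{-c'\ell^{3/2}})$ for some $c'>0$. Such a term is smaller than any fixed power of $e^{-\ell}\le\delta$.

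**Geometry.** Subdivide the arcs so that each is a segment or has no horizontal or vertical tangent in its interior. Their endpoints form the set $V$ of *vertices*. Let $\mathcal N(w)$ be the $w$-neighborhood of $\Gamma$. *Rows* and *columns*, together called *slices*, are the horizontal and vertical lines of $\mathcal D$, viewed as circles.

A direction $\theta$ is *$\tau$-good at $z$* if $|\theta\cdot t|\ge\tau$ for every unit tangent $t$ of $\Gamma$ in the strip $|\theta\cdot(\,\cdot-z)|\le\tau^2$.

**Lemma 1.**

1. *A point $q$ of an arc is at distance $\gtrsim\operatorname{dist}(q,V)$ from the other arcs. A slice meets a small neighborhood of an arc in an interval.*
2. *Suppose that the height of a row differs by at least $t$ from those of all vertices. Then each interval into which $\Gamma$ cuts the row contains a point at distance $\gtrsim t$ from $\Gamma$. The same holds for columns.*
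3. *The directions within $\tau^2$ of one that is not $\tau$-good at $z$ have measure $\lesssim\tau^{3/4}$.*

*Proof.* Part 1 holds because there are no cusps and the arcs are monotone.

For part 2, let $\rho\ge t$ be the distance from a crossing to $V$. The other crossings are $\gtrsim\rho$ away. Along the arc, $|dx/dy|\lesssim\rho/t$: near a horizontal tangent this follows from $|dx/dy|\asymp1/\rho$ and $t\lesssim\rho^2$. So over heights within a small multiple of $t$, each crossing moves by a small fraction of the adjacent gaps. The midpoints of the intervals have the required property.

For a direction as in part 3, a strip of width $O(\tau^2)$ through $z$ contains length $\gtrsim\tau$ of $\Gamma$. The average of this length over all directions is $\lesssim\int_\Gamma\min(1,\tau^2/|q-z|)\lesssim\tau^2\log(1/\tau)$. Apply Markov's inequality. ∎

**Linearization.** Let $T=h\|\nabla u\|_1$, $S=h\|\nabla u\|_2^2$ and $\alpha=1/(2\bar a)$, so that $\alpha\Lambda<1$. Define $\mathcal E(u)=T-\alpha S$ and $\mathcal E_0=T_0-\alpha S_0$. Since $(T-2\alpha S)^2\ge0$,
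$$
4\alpha\mathcal E(u)\le hR(u)^2,\qquad 4\alpha\mathcal E_0=T_0^2/S_0 .
$$
By Lemma 1, the values of $T$ and $S$ at $U_N$ are $T_0+O(h)$ and $S_0+O(h)$. Also $\|A(U_N-U)\|_2^2\lesssim Lh\lesssim\nu^2$. Hence $G(u)\le G(U_N)$ gives
$$
\sqrt hR(u)-T_0/\sqrt{S_0}\le C\delta-\varepsilon^2/(4\delta^2).
$$
Multiplying by $\sqrt hR(u)+T_0/\sqrt{S_0}\asymp1$ yields
$$
\mathcal E(u)-\mathcal E_0+c'\varepsilon^2/\delta^2\le C\delta. \tag{3}
$$
As $\mathcal E(u)\ge(1-\alpha\Lambda)T$, we get $T\lesssim1$ and $\varepsilon\lesssim\delta$.

**Low frequencies.** Write $\mathbb E$ for the average over all directions and $\mathbb E_L$ for the average over the measured ones. By the Dvoretzky–Kiefer–Wolfowitz inequality, the two distribution functions differ by at most $L^{-1/3}$, except with probability $2e^{-2L^{1/3}}$. On this event,
$$
|(\mathbb E-\mathbb E_L)F|\le L^{-1/3}\operatorname{var}F, \tag{4}
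$$
where var denotes one-dimensional total variation.

Every direction is then within $O(L^{-1/3})$ of a measured one. On a measured line, $\hat v$ is an interpolation of its samples with a rapidly decaying kernel, since $P_\theta v$ is supported in $[-\sqrt2,\sqrt2]\subset(-2,2)$. Using $N\ge L$, we get
$$
|\hat v(\xi)|\lesssim\varepsilon+(1+|\xi|)L^{-1/3}\|v\|_1\qquad(|\xi|\le2L^{1/12}).
$$

Fourier cutoffs will have uniform Gevrey bounds $|\chi^{(n)}|\le C^{n+1}n!^2$ at their own scale. Fix an even $\chi$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$, and let $\hat m_r(\xi)=\chi(r|\xi|)$. For $s=L^{-1/12}$,
$$
\|v*m_s\|_\infty\lesssim s\|v\|_1+s^{-2}\varepsilon. \tag{5}
$$
Since $\|v-v*m_s\|_1\lesssim s(1+\|v\|_1)$, it follows that $\|v\|_1\lesssim L^{-1/12}+L^{1/6}\delta$. This proves the theorem when $\delta\ge1/L$, so we assume $\delta<1/L$.

Define $W$ as the least number $W\ge L^{1/2}\delta$ such that
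$$
\int_{B(z,\rho)}|v|\le W\rho\qquad\text{for all $z$ and all }\rho\ge W. \tag{6}
$$
Then $W\lesssim L^{-1/24}$ and $\|v\|_1\le2W$. It suffices to prove that $W=L^{1/2}\delta$.

### 3.2 Sharpness of the edges

The energy $\mathcal E$ is the integral, over rows and columns, of the sum of $\eta(t)=|t|-\alpha t^2$ over the jumps $t$ of the slice.

**Lemma 2.** *Let $|t_i|\le\Lambda$ and $\sum t_i=a\in(0,\Lambda]$, and let $t_*$ be the largest $t_i$. Then*
$$
\sum_i\eta(t_i)-\eta(a)\ge\min(1-\alpha\Lambda,\ \alpha a)\sum_{i\ne*}|t_i|.
$$

*Proof.* Let $n$ be the sum of the negative parts. The left side equals $2n-\alpha(\sum t_i^2-a^2)$, and $\sum_{i\ne*}|t_i|=a-t_*+2n$.

If $t_*\le a$, use $\sum t_i^2\le t_*(a+n)+\Lambda n\le t_*a+2\Lambda n$.

If $t_*>a$, use that $|t|(\Lambda-|t|)$ is a concave increasing function of $\operatorname{dist}(t,\Lambda\mathbb Z)$, hence subadditive. This gives $\sum t_i^2-a^2\le2\Lambda n$. ∎

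Call a slice *regular* if it stays at least $\ell W$ away from every vertex. On a regular slice at distance $t$ from $V$, we choose one *anchor* in each interval cut out by $\Gamma$, at distance $\gtrsim t$ from $\Gamma$.

The anchors can be chosen so that the sum of $|v|$ over them has integral $\lesssim\ell W$ over all slices. Indeed, by Lemma 1 the slices with $t\in[\rho,2\rho]$ can take their anchors in $O(1)$ squares of side $\asymp\rho$. By (6) and averaging, each square contributes $O(W)$. There are $O(\ell)$ dyadic values of $\rho$.

At each anchor, insert the value of $U$ into the slice of $u$. This adds two jumps of size $|v|$. Between consecutive anchors, $U$ has one jump, and we call the largest jump of $u$ with the same sign the *principal jump*. Let $\bar u$ be the slice of $U$ with its jumps moved to the principal jumps. On irregular slices put $\bar u=0$.

The *defect* of a slice is
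$$
\Delta=\operatorname{var}(u-\bar u)+\sup|u-\bar u|.
$$
Let $\Xi$ be its integral over all slices. Let $\mu$ be the measure on $\mathcal D$ obtained by integrating the variation measures of $u-\bar u$. Its mass is at most $\Xi$.

**Lemma 3.** *We have $\Xi\lesssim\ell W$ and $\varepsilon\lesssim(\ell/L)^{1/2}W^{3/2}$. For every Lipschitz function $F$ on $\mathcal D$,*
$$
\Big|\int Fv\Big|\lesssim L^{-1/12}W\,\|F\|_{W^{1,\infty}}. \tag{7}
$$

*Proof.* On a regular slice, Lemma 2 shows that the energy of $u$ minus that of $U$ is at least $c'\Delta-C\sum_{\rm anchors}|v|$. If $|v|>\Lambda$ at some anchor, this bound follows directly from $\eta(t)\ge(1-\alpha\Lambda)|t|$ for the jumps of $u$.

On an irregular slice the difference is at least $c'\Delta-C-C\int|v|$, and such slices have measure $O(\ell W)$. Integrating and using (3) gives $\Xi+\varepsilon^2/\delta^2\lesssim\ell W$. The bound on $\varepsilon$ follows from $\delta\le L^{-1/2}W$, and (7) follows from (5). ∎

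Let $\ell\le K\le\ell^{80}$ and $z=(x_0,y_0)\in\Gamma$. Exchanging rows and columns if necessary, assume that the slope of $\Gamma$ at $z$ is at most 1 in modulus. Write $\Delta(x)$ for the defect of the column at $x$. Call $z$ *$K$-clean* if its column stays $K^2W$ away from $V$ and
$$
\mu(B(z,KW))+\int_{|x-x_0|\le KW}\Delta(x)\,dx\le W/K^2 .
$$

Near a clean point, $\Gamma$ is a graph $y=g(x)$ with $|g'|\le2$. Let $a$ be the value of $U$ below it minus the value above. Let $\tilde u$ be $u$ clipped to $[\min U-1,\max U+1]$. For a large constant $C_0$, define the *displacement*
$$
\varphi(x)=\frac1a\int_{|y-g(x)|\le C_0W}(\tilde u-U)\,dy .
$$

**Lemma 4.** *Let $z$ be $K$-clean.*

1. *For one fixed sign, $\pm(\varphi(x')-\varphi(x))\le C(x'-x+W/K^2)$ whenever $x<x'$ are within $KW/4$ of $x_0$.*
2. *For $|x-x_0|\le KW/8$ we have $|\varphi(x)|\le C_0W/10$. If $\Delta(x)$ is below a small constant, the principal jump in this column is at height $g(x)+\varphi(x)+O(W\Delta(x))$.*
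3. *The function $v-a(1_{y<g+\varphi}-1_{y<g})$ has $L^1$ norm $\lesssim W^2/K$ on $B(z,KW/8)$.*

*Proof.* A regular row that meets the $C_0W$-neighborhood of the arc meets it in an interval that contains the crossing and no anchor. So the only principal jumps of rows in the strip $|y-g|\le C_0W$ belong to this arc. They all have the same sign, since the arc is monotone. The part of $D_x\tilde u$ with the opposite sign is bounded by $\mu$, and the moving limits of integration contribute $O(1)\,dx$. This proves part 1, with $C$ independent of $C_0$.

Suppose that $|\varphi(x)|>C_0W/10$. By part 1, $|\varphi|\ge C_0W/20$ on an adjacent interval of length $\asymp C_0W$. Then $\int|v|\gtrsim C_0^2W^2$ on a ball of radius $O(C_0W)$, contradicting (6) when $C_0$ is large.

The columns in question have no anchor in $B(z,KW)$, and on them $|u-\bar u|\le\Delta(x)$. This locates their principal jumps. It also bounds the error in part 3 by $O(KW\Delta(x))$ on each column; for columns of large defect that bound is immediate. ∎

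For a width $w$, split $v$ into a near part and a far part:
$$
v_1=(\tilde u-U)1_{\mathcal N(w)},\qquad v_2=v-v_1,\qquad X(w)=|Dv_2|(\mathbb R^2).
$$

**Lemma 5.** *Let $W/\sqrt K\le w\le C_0W$. Suppose that at every $K$-clean point, $|\varphi(x)|\le w/10$ for $|x-x_0|\le w$. Then $X(w)\lesssim K^3\ell W$.*

*Proof.* The points that fail the first cleanliness condition lie in $O(1)$ subarcs of length $O(K^2W)$. A $4KW$-separated set of points failing the second has $\lesssim K^2\Xi/W\lesssim K^2\ell$ elements, by bounded overlap.

Discard the slices that pass within $KW$ of an unclean point, the irregular slices, and those with $\Delta>1/K$. Together they have measure $\lesssim K^3\ell W$. On any slice, $\operatorname{var}v_2\lesssim1+\Delta$ by Lemma 1.

We claim that on each remaining slice, every principal jump lies within $w$ of its own arc. Then $\bar u=U$ outside $\mathcal N(w)$, so $\operatorname{var}v_2\lesssim\Delta$, and the lemma follows by integration.

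If the claim fails, the slice contains a segment of length $w/4$, centered at distance $3w/4$ from the arc, on which $|v|\ge|a|/2$. The point of the arc nearest to this center is clean. In its coordinates, the nearby columns with $\Delta>1/K$ have measure at most $W/K\ll w$. So the segment meets a column with $\Delta\le1/K$, or lies in one. By Lemma 4, $|v|\le1/K$ on this part of the column except within $w/5$ of the arc. This is a contradiction. ∎

Lemmas 4 and 5, with $K=\ell$, give
$$
X(C_0W)\lesssim\ell^4W. \tag{8}
$$

### 3.3 Control of the missing directions

A *packet* of scale $r$, aperture $\gamma$ and direction $\theta_0$ is a Fourier multiplier $\Pi$ with symbol $\beta(\theta)\psi(rt)$ at $\xi=t\theta$. Here $\beta$ is a cutoff supported within $\gamma$ of $\theta_0$, and $\psi$ is an even cutoff supported in $\frac12\le|t|\le2$. In coordinates $(s,s^\perp)$ along and across $\theta_0$, its kernel is bounded by
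$$
C\gamma r^{-2}\exp\big(-c'(|s|/r+\gamma|s^\perp|/r)^{1/2}\big). \tag{9}
$$
In polar coordinates, $\Pi=\mathbb E[\beta\mathcal R_\theta]$, where $\mathcal R_\theta$ is the filtered backprojection
$$
\mathcal R_\theta F(z)=r^{-2}\!\int k\Big(\frac{\theta\cdot(z-z')}r\Big)F(z')\,dz',\qquad\hat k(t)=\pi|t|\psi(t).
$$
The primitive $k_1$ of $k$ is a Schwartz function, and
$$
\mathcal R_\theta F(z)=r^{-1}\!\int k_1\big(\theta\cdot(z-z')/r\big)\,\theta\cdot dDF(z').
$$
Consequently
$$
\sup_\theta|\mathcal R_\theta F(z)|+\operatorname{var}_\theta\mathcal R_\theta F(z)\lesssim|DF|(\mathbb R^2)/r. \tag{10}
$$
As a function of $\theta\cdot z$, $\mathcal R_\theta F$ also has $L^1$ norm $\lesssim|DF|(\mathbb R^2)$.

For a measured direction and $r\ge4h$, Poisson summation expresses $\mathcal R_\theta v$ through the data. As a function of $\theta\cdot z\in[-\frac32,\frac32]$,
$$
\|\mathcal R_\theta v\|_2\lesssim\varepsilon/r+W,\qquad\|\mathcal R_\theta v\|_\infty\lesssim\varepsilon r^{-3/2}+W. \tag{11}
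$$

**Lemma 6.** *Let $\tau=\ell^{-n}$ for a fixed $n\ge10$. The following holds on an event of probability at least $1-e^{-L^{0.3}}$ that does not depend on $u,N,\nu,f$. If $z\in\mathcal D$ and $\Pi$ is a packet of scale $r\in[\tau W,1]$ and aperture $\gamma=\tau^3$, whose direction is $\tau$-good at $z$, then*
$$
|\Pi v(z)|\lesssim L^{-1/25}W/r .
$$

*Proof.* For $r\ge L^{-1/50}$ this follows from (7). Assume $r<L^{-1/50}$ and put $D=\ell^4/\gamma$. Then $W\ll Dr\ll\gamma$ and $r\geq 4h$.

*Step 1: concentration.* Let $\mathcal R'_\theta$ be defined with a wider profile, equal to 1 on the support of $\psi$. Let $\Theta\supset\operatorname{supp}\beta$ be an interval of length $4\gamma$. Set
$$
\mathcal T=(\mathbb E-\mathbb E_L)[1_\Theta\mathcal R'_\theta],\qquad
\mathcal S=\big(\mathcal N(4Dr)\cup B(z,4Dr)\big)\cap\{|\theta_0\cdot(\,\cdot-z)|\le\tau^2/2\}.
$$
The part of $\Gamma$ near $\mathcal S$ lies in $O(\tau^{-2})$ subarcs. On each, $\theta\cdot q$ is monotone with speed at least $\tau/2$ for all $\theta\in\Theta$. So a line with normal in $\Theta$ meets $\mathcal S$ in length at most $\ell^Cr$.

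By Schur's test, $1_{\mathcal S}\mathcal R'_\theta1_{\mathcal S}$ has norm at most $\ell^C$ on $L^2$. Its Hilbert–Schmidt norm is $O(r^{-2})\le e^{C\ell}$. Hence its Schatten norm of order $\ell$ is also $O(\ell^C)$.

Independent centered operators satisfy $\mathrm E\|\sum Y_l\|_{S_p}^2\le Cp\sum\mathrm E\|Y_l\|_{S_p}^2$ for $p\ge2$ [9]. Combining this with the bounded differences inequality gives
$$
\|1_{\mathcal S}\mathcal T1_{\mathcal S}\|\le L^{-1/4} \tag{12}
$$
except with probability $e^{-L^{1/3}}$.

In defining $\mathcal S$ and $\mathcal T$, we may round $r$ up to a dyadic value, $z$ to an $r$-grid, and $\theta_0$ to a $\gamma$-grid. Since $r\ge e^{-2\ell}$, only $e^{C\ell}$ cases occur. A union bound gives (12) for all of them.

*Step 2: iteration.* Split $v=v_1+v_2$ at width $C_0W$, and put $F=\Pi v_1$. By (9), $F$ is negligible outside $\mathcal N(Dr)$. The Fourier slice theorem gives $\mathcal R'_\theta F=\beta(\theta)\mathcal R_\theta v_1$. Therefore
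$$
F=\mathcal TF+\mathbb E_L[\beta\mathcal R_\theta v]-\mathbb E_L[\beta\mathcal R_\theta v_2]. \tag{13}
$$
The last two terms have $L^2(\mathcal S)$ norm at most $\ell^CW$. This follows from (8), (10), (11), the $L^1$ bound after (10), Lemma 3, and the bound on lengths from Step 1.

Let $\mathcal S_j$ be the part of $\mathcal N(Dr)\cup B(z,Dr)$ where $|\theta_0\cdot(\,\cdot-z)|\le20j\gamma$. For $j\le\ell+3$ it lies in $\mathcal S$. A line with normal in $\Theta$ drifts by less than $15\gamma$ while crossing the domain. So, up to negligible terms, $\mathcal TF$ on $\mathcal S_j$ depends only on $F$ on $\mathcal S_{j+1}$. By (12) and (13),
$$
\|F\|_{L^2(\mathcal S_j)}\le L^{-1/4}\|F\|_{L^2(\mathcal S_{j+1})}+\ell^CW .
$$
Since $\|F\|_2\lesssim1$, iterating $\lceil\ell\rceil$ times gives $\|F\|_{L^2(\mathcal S_2)}\lesssim\ell^CW$.

The spectrum of $\mathcal TF$ lies in $|\xi|\lesssim1/r$. Hence, up to negligible terms,
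$$
|\mathcal TF(z)|\lesssim r^{-1}\|\mathcal TF\|_{L^2(B(z,Dr))}\lesssim L^{-1/4}\ell^CW/r .
$$
Adding $\Pi v_2$ to (13) gives
$$
\Pi v=\mathcal TF+\mathbb E_L[\beta\mathcal R_\theta v]+(\mathbb E-\mathbb E_L)[\beta\mathcal R_\theta v_2].
$$
At $z$, the second term is bounded by (11) and Lemma 3. The third is bounded by (4), (8) and (10). Both are $\lesssim L^{-1/25}W/r$ once the Poisson remainder in (11) is written in its full form, $O(r^{10}W)$, which the rapid decay of $k$ provides. ∎

### 3.4 Position of the edges

**Lemma 7.** *Let $K=\ell^{80}$. At every $K$-clean point, $|\varphi(x)|\lesssim\ell^{-3}W$ for $|x-x_0|\le W$.*

*Proof.* Take $\tau=\ell^{-10}$ and $\gamma=\ell^{-30}$. Fix an even function $\kappa\ge0$ of integral one whose Fourier transform is a cutoff supported in $[-1,1]$. Write $\kappa_w=w^{-1}\kappa(\cdot/w)$. Extend $\varphi$ by zero beyond $|x-x_0|\le KW/8$.

Let $|x-x_0|\le2W$ and $q=(x,g(x))$. For a direction $\theta_0$ that is $\tau$-good at $q$, let $\beta$ be a nonnegative cutoff of aperture $\gamma$ around it, normalized to have integral one. Define
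$$
H_w(z')=\int\beta(\theta)\kappa_w(\theta\cdot(z'-q))\,d\theta,\qquad I_w=\int H_wv .
$$
Thus $I_w$ averages the integrals of $v$ over a narrow fan of lines through $q$.

For $w\ge\tau W$, a dyadic decomposition writes $I_w$ as a sum of $O(\ell)$ terms $(r/\gamma)\Pi v(q)$ and one term covered by (7). Lemma 6 gives
$$
|I_w|\lesssim\ell^{-3}W. \tag{14}
$$
Let $t=|z'-q|$. Under $\beta$, the variable $\theta\cdot(z'-q)$ has a density near zero whose Lipschitz constant is $O((\gamma t)^{-2})$. Hence, for $w\le w'\le t$,
$$
|H_w-H_{w'}|\lesssim w'(\gamma t)^{-2},\qquad|\nabla H_w|\lesssim(\gamma t)^{-2}. \tag{15}
$$

We use two fans. By Lemma 1, every interval of length $\ell^{-7}$ contains a $\tau$-good direction. Put $B=B(q,KW/16)$.

*A nearly tangent fan bounds the mean displacement.* Let the central line make an angle in $[\ell^{-7},2\ell^{-7}]$ with $\Gamma$ at $q$, and take $w=\ell^3W$. Put $b=\theta_0\cdot(1,g'(x))$, so that $|b|\asymp\ell^{-7}$. For $z'=(x',y')\in B$ between the graphs of $g$ and $g+\varphi$,
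$$
\theta\cdot(z'-q)=b(x'-x)(1+O(\ell^{-23}))+O(W).
$$
By Lemma 4, with $w_1=w/|b|\asymp\ell^{10}W$,
$$
\int_BH_wv=\frac a{|b|}\big(\kappa_{w_1}*\varphi(x)+O(\ell^{-3}W)\big).
$$

We claim that the rest of $I_w$ is $O(\ell^4W)$. Cut $H_w$ off smoothly at distance $\ell^{-8}$ from $q$. The outer part contributes $O(W)$, by (7) and (15). In the inner part, split $v$ at width $C_0W$. The function $v_2$ contributes $O(\ell^4W)$ by (8), because its absolute integral on a line is at most its variation.

For $v_1$, consider the arcs within $O(\ell^{-8})$ of $q$. If there are several, they share a vertex. The arc through $q$, together with a possible $C^1$ continuation past that vertex, turns by only $O(\ell^{-8})$. Near it and outside $B$, we therefore have $|\theta\cdot(z'-q)|\gtrsim\ell^{-7}|z'-q|\gg w$, and it contributes $O(W)$. Every other arc makes an angle $\gtrsim1$ with the fan, so it also contributes $O(W)$.

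This proves the claim. With (14), it gives
$$
|\kappa_{w_1}*\varphi(x)|\lesssim\ell^{-3}W. \tag{16}
$$

*A transversal fan bounds the oscillation.* Now take $\theta_0$ within $\ell^{-7}$ of $(1,0)$, and let $w_0=\ell^{-4}W$. Between the two graphs,
$$
\theta\cdot(z'-q)=x'-x+O\big(\ell^{-7}(|x'-x|+W)\big).
$$
So for $w\in\{w_0,w_1\}$, Lemma 4 gives $\int_BH_wv=a\,\kappa_w*\varphi(x)+O(\ell^{-3}W)$. By (6) and (15), summed over dyadic annuli,
$$
\int_{B^c}|H_{w_0}-H_{w_1}||v|\lesssim\frac{w_1}{\gamma^2K}\lesssim\ell^{-10}W .
$$
Together with (14) and (16), this yields $|\kappa_{w_0}*\varphi(x)|\lesssim\ell^{-3}W$.

Finally, part 1 of Lemma 4 places $\varphi(x)$ between the two values $\kappa_{w_0}*\varphi(x\pm\ell w_0)$, up to $O(\ell^{-3}W)$. ∎

### 3.5 Proof of Theorem 2

Split $v=v_1+v_2$ at the smaller width $W'=\ell^{-2}W$. Lemmas 5 and 7 give
$$
X(W')\lesssim X':=\ell^{241}W .
$$
Put $\sigma=\ell^{-242}$, $\tau=\sigma^8$ and $\gamma=\tau^3$. Let $B=B(z_0,\rho)\cap\mathcal D$ with $W/2\le\rho\le2$. We show that
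$$
\int_B|v|\lesssim\rho W/\ell. \tag{17}
$$

The integral of $|v_1|$ over any ball of radius $\rho$ is $O(W'\rho)$. This remains true after convolution with a kernel of bounded $L^1$ norm. Hence
$$
\int_B|v-v*m_{\sigma\rho}|\lesssim W'\rho+\sigma\rho X'\lesssim\rho W/\ell .
$$
Write $m_{\sigma\rho}$ as a sum of dyadic differences $m_r-m_{2r}$ with $\sigma\rho\le r\le\tau^5$, plus one low-pass kernel of scale at least $\tau^5$. By (7), the low-pass term satisfies (17).

Split each difference into three groups of packets. The first consists of $O(1)$ packets of aperture $\asymp\tau^{1/2}$. They cover all directions within $\tau^{1/2}$ of a normal to $\Gamma\cap B(z_0,\tau)$. Divide the remainder into $O(1/\gamma)$ packets of aperture $\gamma$. Those whose direction is not $2\tau$-good at $z_0$ form the second group, and the others form the third.

*Third group.* These directions are $\tau$-good throughout $B$. By Lemma 6, their total contribution is
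$$
\lesssim\rho^2\gamma^{-1}L^{-1/25}\frac W{\sigma\rho}\lesssim\rho W/\ell .
$$

*First two groups, applied to $v_2$.* By Lemma 1, their total aperture is $O(\tau^{1/2})$. By (10), they contribute $\lesssim\rho^2\tau^{1/2}X'/(\sigma\rho)\lesssim\rho W/\ell$.

*First group, applied to $v_1$.* The kernels have bounded $L^1$ norm by (9), and there are $O(\ell)$ scales. The contribution is $\lesssim\ell W'\rho=\rho W/\ell$.

*Second group, applied to $v_1$.* The kernels are negligible beyond distance $\tau/4$. A line normal to one of these directions meets $\mathcal N(W')\cap B(z_0,\tau/2)$ in length $O(W'\tau^{-1/2})$. By (9), each packet contributes $O(\gamma\tau^{-1/2}W'/r)$ pointwise. There are $O(\tau^{3/4}/\gamma)$ of them, so the total is $\lesssim\rho\tau^{1/4}W'/\sigma\lesssim\rho W/\ell$.

This proves (17). Radii $\rho>2$ are covered by the case $B=\mathcal D$. So for large $L$, (6) holds with $W/2$ in place of $W$. By minimality, $W=L^{1/2}\delta$, and $\|v\|_1\le2W\le L\delta$.

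We have used only the event (4) and two instances of Lemma 6. Their intersection has the stated probability. ∎

## 4 Lower bound for total variation

We now prove Theorem 3. Removing a small piece of the phantom at $z_0$ lowers its variation. We restore the projections by blurring the edge $\Gamma_0$ and hiding oscillations in the blur. For TV this is almost free, whereas Lemma 2 shows that the quotient charges for it.

Put $Q=L^3$ and $\omega_l=\theta_l^\perp$, and let $d$ be a large negative power of $Q$, fixed below. Let $q_l$ be the point where the ray from $z_0$ in direction $\omega_l$ meets $\Gamma_0$.

### 4.1 Removing a piece

For $p=1$, let $E$ be the cap of depth $d$ at $z_0$, and give it the gray value found across the edge. For $p=2$, take the sector at $z_0$ with the largest gray value. Let $E$ be its tip, cut off at distance $d$ perpendicularly to the bisector, and lower it by the smaller of its two jumps. In both cases the change $V_E$ satisfies
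$$
\mathrm{TV}_p(U+V_E)\le\mathrm{TV}_p(U)-c'd,\qquad\|V_E\|_1\lesssim d^{3/2}.
$$

With probability $1-O(L^2/Q)$, all of the following angles are at least $1/Q$:

- those between different $\omega_l$;
- those between each $\omega_l$ and the at most three limiting directions of $\partial E$ as $d\to0$;
- those between the tangent at $q_l$ and the axes, and between that tangent and each $\omega_j$ with $j\ne l$.

Let $a_0$ be the jump into the ellipse, and put $b=-P_{\theta_l}V_E/a_0$. On this event, $b$ is Lipschitz and
$$
\|b\|_1\lesssim d^{3/2},\qquad\|b\|_2^2\lesssim Qd^{5/2},\qquad\operatorname{var}b'\lesssim Q^3 .
$$

### 4.2 Restoring the projections

Fix $l$. In this section $m_r$ is a one-dimensional, compactly supported mollifier with $n$ vanishing moments, where $n$ is a large absolute constant. For dyadic $r\in[d^2,d^{1/4}]$, put $b_r=b*(m_r-m_{2r})$. Then
$$
\operatorname{var}\Big(b-\sum_rb_r\Big)\lesssim Q^3d^2+d^{5/4}. \tag{18}
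$$

Use the coordinates $s=\theta_l\cdot z$ and $t=\omega_l\cdot z$. Near $q_l$, the interior of the ellipse is $\{t<g(s)\}$. Let $\zeta(s)$ be a cutoff near $q_l$ at scale $c'/Q$, equal to 1 on the supports of all $b_r$. Let $Y$ be a symmetric random variable in $[-2,2]$ whose density is smooth and positive on $[-1,1]$. Let $\psi\in C_c^\infty(-1,1)$ have integral one. With $\rho=rd^{-1/20}$ and $k_r=r^2d^{-5/4}$, define a blur and an oscillation:
$$
F=\mathrm E\,1_{t<g(s)+\rho Y\zeta(s)}-1_{t<g(s)},\qquad
H=\frac{k_r}\rho\,b_r(s)\,\psi\Big(\frac{t-g(s)}\rho\Big).
$$
Set $V_{l,r}=a_0(F+H)$. Then $P_{\theta_l}V_{l,r}=a_0k_rb_r$. We claim that each of the quantities
$$
\mathrm{TV}_p(U+V_{l,r})-\mathrm{TV}_p(U),\qquad\|V_{l,r}\|_{(C^1)^*},\qquad\operatorname{var}P_{\theta_j}V_{l,r}\quad(j\ne l) \tag{19}
$$
is at most $CQ^C\rho^2$.

First consider $F$. The displaced curves are transversal to the axes and to $\omega_j$. Their lengths and projections therefore depend smoothly on $\rho Y$, with derivatives $O(Q^C)$. Terms of first order in $\rho Y$ cancel by symmetry, and the same is true for integrals against $C^1$ functions. Together with the convexity of $\mathrm{TV}_p$, this gives the claim for $F$.

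For $H$, we have
$$
\|H\|_1\lesssim r^2,\qquad\|\nabla H\|_\infty\lesssim d^{1/4}/\rho,\qquad\rho\|\nabla H\|_2^2\lesssim Qr^2 .
$$
On the support of $H$, the blurred edge has a gradient of size $\asymp1/\rho$. Its direction depends smoothly on $s$ alone, and both of its components are $\gtrsim1/(Q\rho)$ in modulus. Expand $|\cdot|_p$ around this gradient and integrate the linear term by parts. Adding $H$ then costs $O(\|H\|_1+\rho\|\nabla H\|_2^2)$.

Finally, $b_r$ is $r^n$ times the $n$-th derivative of a mollification of $b$ at scale $r$. Integrating by parts $n$ times along $\omega_j$ gives $|P_{\theta_j}\nabla H|\lesssim\rho^{-2}(Qr/\rho)^n\le r^2$, provided $d\le Q^{-40}$. This proves (19).

Put $V_0=V_E+\sum_{l,r}k_r^{-1}V_{l,r}$ and $Z=1+\sum_{l,r}k_r^{-1}\le d^{-4}$. Since $k_r^{-1}\rho^2=d^{1.15}$, (18), (19) and convexity give
$$
\|V_0\|_{(C^1)^*}+\sum_l\operatorname{var}P_{\theta_l}V_0\lesssim Q^Cd^{1.1}, \tag{20}
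$$
$$
\mathrm{TV}_p(U+V_0/Z)\le\mathrm{TV}_p(U)-(c'd-CQ^Cd^{1.1})/Z. \tag{21}
$$

### 4.3 Matching the data exactly

Functions with vanishing projections are classically built from products of directional operators; see [7] for background. We need a version with polynomial bounds.

Let $M_j$ be convolution along $\omega_j$ with a smooth probability density of width $1/Q$ and nonnegative Fourier transform. Define
$$
K_l=\prod_{j\ne l}(I-M_j),\qquad K_0=\sum_{i<j}M_iM_j\prod_{k<j,\ k\ne i}(I-M_k).
$$
The symbols of the $M_j$ lie in $[0,1]$. If they are read as probabilities of independent events, then $K_0$ is the probability that at least two occur. On the line $\mathbb R\theta_l$ we have $M_l=1$. Hence on that line $K_j=0$ for $1\le j\ne l$, and $K_0=1-K_l$.

A product containing two factors $M_i,M_j$ has symbol $O((1+|\xi|/Q^2)^{-10})$. Its kernel is supported in a ball of radius $L/Q$ and has $C^3$ norm $O(Q^C)$. This applies to every term of $K_0$. It also applies to every term of $K_l-I+\sum_{j\ne l}M_j$, which has $O(L^2)$ terms after telescoping twice. So $K_l$ is convolution with a measure of mass $O(Q^C)$.

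Let $Z_l=(P_{\theta_l}V_0)(s)\psi_0(t)$, where $\psi_0$ is a fixed narrow bump of integral one. Set
$$
V_1=K_0V_0+\sum_{l\ge1}K_lZ_l .
$$
This function is supported in the unit disc, and its Fourier transform agrees with that of $V_0$ on all $L$ lines. By (20), $\mathrm{TV}_p(V_1)\lesssim Q^Cd^{1.1}$.

Therefore $U'=U+(V_0-V_1)/Z$ has the same projections as $U$. Choose $d$ so that $Q^Cd^{0.1}\to0$. Then (21) gives $\mathrm{TV}_p(U')\le\mathrm{TV}_p(U)-L^{-C}$.

It remains to turn this gain into an error bound. For small $\rho$, Lemma 1 provides a vector field with dual norm at most 1 and Lipschitz constant $O(1/\rho)$ that attains $|DU|_p$ outside the $\rho$-neighborhood of $V$. Testing against it gives
$$
\mathrm{TV}_p(w)\ge\mathrm{TV}_p(U)-C\rho-C\|w-U\|_1/\rho .
$$
Taking $\rho$ to be a small multiple of $\mathrm{TV}_p(U)-\mathrm{TV}_p(U')$ proves Theorem 3. ∎

## 5 Conclusions

For radial sampling of piecewise constant images, the $L_1/L_2$ quotient can be exponentially more economical than total variation. On fine grids its unconstrained optimum loses this advantage, because one speckle takes over the denominator. A cap on pixel differences between the largest jump and twice the mean jump restores it.

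The results concern minimizers and images of low objective value. We have not proved that the semi-implicit scheme of [10] reaches such an image from a given initial guess. The lines are random and exact, whereas experiments usually use equally spaced lines rounded to a Cartesian grid. The exponent $c$ is very small, so the theorems describe the dependence on $L$ and do not predict the number of lines needed at a practical resolution.
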